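\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Counting the dichotomies of the $\pm1$ perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cover's theorem counts the ways in which a perceptron with $n$ real weights can label $m$ patterns. We prove its counterpart for $\pm1$ weights, at the exponential scale, for independent standard normal patterns, zero margin, and every ratio $\alpha=m/n$. The exponent is given by an explicit optimization over three scalars and agrees with the replica symmetric prediction of Engel and Weigt. More generally, we determine all moments of order $t\in[0,1]$ of the number of weight vectors per labeling, and show that their typical and expected values have the same exponent. As a consequence we obtain the exact exponential rate of the probability that the $\pm1$ perceptron stores more patterns than its capacity. The union bound $2^{n-m}$ has the correct rate precisely when $\alpha$ is at least Gy\"orgyi's perfect learning threshold, which is about $1.25$. The proof of the formula uses no numerical verification.
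\end{abstract}

\noindent{\bf Index Terms: Discrete perceptrons; dichotomies; storage capacity; large deviations.}

\section{Introduction}

There are two classical ways to measure what a perceptron can do. Cover \cite{Cover} counted the labelings, or dichotomies, of a set of patterns that some weight vector produces. Gardner \cite{Gar} fixed one labeling and measured the set of weight vectors that produce it. Cover's count is exact, but it rests on the linear structure of the weight space and says little about discrete weights. Gardner's approach does extend to discrete weights, where it led to the capacity predictions of \cite{GD,KM,GS}.

Stojnic \cite{Sto} proved that the replica symmetric predictions for the $\pm1$ and $0/1$ perceptrons are upper bounds on their capacities. He also tried to lower the $\pm1$ bound by an exponential tilt, and observed numerically that this either changes nothing or reproduces the union bound. At zero margin the union bound says that $m$ random patterns can be stored with probability at most $2^{n-m}$. This suggests asking what that probability really is. After multiplication by $2^m$ it is the expected number of dichotomies, so the question asks for Cover's theorem with $\pm1$ weights. The capacity, which is now known \cite{DS,Huang,Shm}, only marks the point beyond which most dichotomies are missing.

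We answer this question for standard normal patterns and zero margin. For $m=\lfloor\alpha n\rfloor$ and every $\alpha>0$, the number of dichotomies is $\exp(n\tau(0,\alpha)+o(n))$, both typically and in expectation, where $\tau$ is the explicit function in (\ref{eq:tau}). The storage probability is therefore $2^{-m}\exp(n\tau(0,\alpha)+o(n))$. These statements are the case $t=0$ of Theorem \ref{thm:main}, which establishes the prediction of Engel and Weigt \cite{EW,WE} for all moments of order $t\in[0,1]$. The curve $\tau(0,\cdot)$ leaves the line $\alpha\log2$ at the Krauth--M\'ezard capacity and reaches the level $\log2$ at the perfect learning threshold (Corollary \ref{cor:thresholds}).

The proof has two probabilistic parts. The first builds a random matrix together with a solution, at the smallest possible cost in relative entropy, and so bounds the expected count from below. The second bounds a moment of the count of order slightly above one, which shows that the expectation does not come from rare patterns. Each part needs global information about the replica symmetric saddle point. We derive all of that information by hand from one property of the saddle point: its entropy is nonnegative.

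Section \ref{sec:setup} sets up the problem and Section \ref{sec:known} reviews earlier work. Section \ref{sec:scalar} studies the saddle point. Section \ref{sec:prob} contains the probabilistic analysis and ends with the main theorem. Section \ref{sec:conc} lists what remains open.

\section{Counting dichotomies as a mathematical problem}
\label{sec:setup}

Let $H$ be an $m\times n$ matrix with i.i.d.\ standard normal entries, where $m=\lfloor\alpha n\rfloor$ and $\alpha>0$ is fixed. Its rows are the patterns. At zero margin the scale of the weights is irrelevant, and the storage problem is
\begin{equation}
Hx>0,\qquad x\in\{-1,1\}^n. \label{eq:feas}
\end{equation}
The \emph{cell} of $y\in\{-1,1\}^m$ is the set of $x\in\{-1,1\}^n$ with $\sign(Hx)=y$. Let $Z_y$ be its size and, with the convention $0^0=0$, put
\[
W_t=\sum_y Z_y^t,\qquad 0\le t\le1 .
\]
Thus $W_0$ is the number of dichotomies and $W_1=2^n$. If $Z$ is the number of solutions of (\ref{eq:feas}), the symmetry of the rows gives
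\begin{equation}
\E W_t=2^m\,\E Z^t,\qquad \E W_0=2^m\,\Prob(Z\ge1). \label{eq:WZ}
\end{equation}
A new row splits each cell into at most two parts, so it multiplies $W_t$ by a factor in $[1,2]$. By the bounded differences inequality,
\begin{equation}
\Prob\big(|\log W_t-\E\log W_t|\ge\delta n\big)\le2e^{-2\delta^2n/\alpha}. \label{eq:conc}
\end{equation}
An event holds with \emph{overwhelming probability} if its complement has probability exponentially small in $n$.

Let $g$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. For $s\in[0,1]$, $q\in[0,1)$ and $r\ge0$ define
\begin{gather}
\cS(s,r)=\log\E\big(2\cosh(\sqrt r\,g)\big)^s,\qquad
\cT(s,q)=\log\Big(2\,\E\,\Phi\big(\sqrt{q/(1-q)}\,g\big)^s\Big),\nonumber\\
\cP(s,q)=\sup_{r\ge0}\Big[\cS(s,r)-\frac{sr}{2}(1-q+sq)\Big]+\alpha\,\cT(s,q),\label{eq:P}\\
\tau(t,\alpha)=\inf_{t\le s\le1}\ \inf_{0\le q<1}\cP(s,q).\label{eq:tau}
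\end{gather}
Our goal is to show that $n^{-1}\log W_t\to\tau(t,\alpha)$. Note that $\cT\ge0$, that $\cP(1,q)=\log2$, and that $\cP(s,0)=(s+\alpha(1-s))\log2$. In particular, $\tau$ is concave and nondecreasing in $\alpha$, and at most $\log 2$.

\section{Known results}
\label{sec:known}

\subsection{Spherical perceptron}

With real weights, $m$ patterns in general position admit exactly $2\sum_{k<n}\binom{m-1}{k}$ dichotomies \cite{Wendel,Cover}. This gives the capacity $2$ at zero margin, as well as the storage probability above capacity. Gardner's formula for nonnegative margins was proved in \cite{ST}, and the capacity under box constraints in \cite{Sto}. These last two results rely on convexity.

\subsection{$\pm1$ perceptron}

\subsubsection{Statistical mechanics}

Krauth and M\'ezard \cite{KM} located the capacity at the value $\alpha_c\approx0.833$ for which
\begin{equation}
\E\log2\cosh(\sqrt r\,g)-\frac r2(1-q)+\alpha\,\E\log\Phi\big(\sqrt{q/(1-q)}\,g\big) \label{eq:KM}
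\end{equation}
vanishes at its stationary point $(q,r)$. Gy\"orgyi \cite{Gy} studied the recovery of a uniformly random $x$ from $H$ and $\sign(Hx)$. The prediction for the conditional entropy of $x$, per weight, is
\begin{equation}
\sup_{0\le q<1}\inf_{r\ge0}\Big[\E\log2\cosh(r+\sqrt r\,g)-\frac r2(1+q)+2\alpha\,\E(\Phi\log\Phi)\big(\sqrt{q/(1-q)}\,g\big)\Big]. \label{eq:Gy}
\end{equation}
This is positive below a threshold $\alpha_p\approx1.25$ and zero above it.

Engel and Weigt \cite{EW,WE} placed both thresholds in one picture by computing the typical value of $W_t$ with the replica method. Mertens and Engel \cite{ME} applied this approach to the typical growth function. The replica symmetric answer is $\cP(t,q)$ at a stationary point, together with a second solution in which cells are single points. Predicted cell sizes below one are discarded. The infimum over $s\in[t,1]$ in (\ref{eq:tau}) combines these rules.

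\subsubsection{Rigorous results}

The capacity equals $\alpha_c$. Ding and Sun \cite{DS} proved that $\liminf\Prob(Z\ge1)>0$ for $\alpha<\alpha_c$, and Huang \cite{Huang} proved that $\Prob(Z\ge1)\to0$ for $\alpha>\alpha_c$. Each assumed a numerical condition, and Shmalo \cite{Shm} gave a computer-assisted verification of both. Barbier, Krzakala, Macris, Miolane and Zdeborov\'a \cite{BKMMZ} proved that the conditional entropy per weight converges to (\ref{eq:Gy}). We use these results only in Corollary \ref{cor:thresholds}.

A variational formula for the typical free energy with a bounded potential and a fixed labeling is given in \cite{OAI}. Chen and Mourrat \cite{CM} develop a Hamilton--Jacobi approach to such formulas and discuss possible extensions, including one to labelled patterns.

\subsubsection{Simple combinatorial bounds}

There are $2^m$ labelings and $2^n$ weight vectors, so $W_0\le\min(2^m,2^n)$. By (\ref{eq:WZ}), the second bound gives the union bound of \cite{Sto}. The results just quoted show that the first bound has the right exponent below $\alpha_c$ and the second above $\alpha_p$. To our knowledge, the exponent of neither $W_0$ nor $\E W_0$ was known for any $\alpha$ strictly between them.

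\section{The replica symmetric saddle point}
\label{sec:scalar}

From here through Section \ref{sec:upper} we fix $t\in(0,1)$ and $\alpha>0$ such that $\tau:=\tau(t,\alpha)<\log2$. The remaining cases will follow by taking limits. Put
\[
\psi=\frac{\varphi}{\Phi},\qquad u(z)=-\psi'(z)=\psi(z)(z+\psi(z)),\qquad D=-\log\Phi-\frac{\psi^2}{2},\qquad \cH(h)=\log2\cosh h-h\tanh h .
\]
The function $u$ is decreasing and takes values in $(0,1)$ \cite{Sam}. The number $\cH(h)$ is the entropy of a sign with mean $\tanh h$. If $g$ is conditioned on $g>-z$ and then centered, its relative entropy with respect to $N(0,1)$ is $D(z)$. In particular $D\ge0$.

\subsection{Stationarity}

Given $(s,q,r)$, let $h$ have the law $N(0,r)$ reweighted by $\cosh^sh$, and let $z$ have the law $N(0,q/(1-q))$ reweighted by $\Phi(z)^s$. Write $v=1-q$ and $\chi=v+sq$.

\begin{lemma}\label{lem:saddle}
The infimum in (\ref{eq:tau}) is attained at some $s\in[t,1)$ and $q\in(0,1)$. There the supremum in (\ref{eq:P}) has a unique maximizer $r>0$, and
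\begin{gather}
q=\E\tanh^2h,\qquad r=\frac\alpha v\,\E\psi(z)^2,\qquad \chi r=\E[h\tanh h]=\frac\alpha v\,\E u(z),\label{eq:fixed}\\
\sigma:=\E\cH(h)-\alpha\E D(z)=\E\log2\cosh h+\alpha\E\log\Phi(z)-\frac r2(v+2sq).\label{eq:sigma}
\end{gather}
Moreover, $\sigma\ge0$ and $(s-t)\sigma=0$.
\end{lemma}

\begin{proof}
For $0<s<1$, the $r$-derivative of the bracket in (\ref{eq:P}) is $\frac12s(1-s)(q-\E\tanh^2h)$. The law of $|h|$ increases with $r$ and with $s$ in the likelihood ratio order, and $\E\tanh^2h$ increases strictly from $0$ to $1$ with $r$. So the maximizer is unique, continuous in $(s,q)$, and bounded by a function of $q$ alone. By the envelope theorem, $\partial_s\cP$ is the last expression in (\ref{eq:sigma}), and
\[
\partial_q\cP=\tfrac12s(1-s)\big(r-\alpha\E\psi(z)^2/v\big).
\]
The function $\cP$ is lower semicontinuous and equals $\log2$ at $s=1$. Since $\cS(s,r)\ge s^2r/2+\log2\Phi(s\sqrt r)$, we also have $\liminf_{q\to1}\cP\ge\log2$, uniformly in $s\in[t,1]$. Hence the infimum is attained with $s<1$ and $q<1$. It is not attained at $q=0$, where $\partial_q\cP<0$. Thus $\partial_q\cP=0$, $\partial_s\cP\ge0$ and $(s-t)\partial_s\cP=0$.

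Gaussian integration by parts gives $\E[h\tanh h]=\chi r$ and $\E[z\psi]=(q/v)\E[s\psi^2-u]$. As $u=z\psi+\psi^2$, the latter means $\E u=\chi\E\psi^2$. These identities give the rest of (\ref{eq:fixed}) and the equality in (\ref{eq:sigma}).
\end{proof}

We keep these values of $s,q,r$ from now on, and write $\cS=\cS(s,r)$ and $\cT=\cT(s,q)$.

\subsection{Two diffusions}

Let $K_af(x)=\E f(x+\sqrt a\,g)$ and $U_p(\omega)=\Phi(\omega/\sqrt{1-p})$. With $\partial$ denoting the space derivative, define
\[
\mu(\rho,\cdot)=\begin{cases}s^{-1}\partial\log K_{r-\rho}\cosh^s,&0\le\rho\le r,\\ \tanh,&\rho\ge r,\end{cases}
\qquad
\lambda(p,\cdot)=\begin{cases}s^{-1}\partial\log K_{q-p}U_q^s,&0\le p\le q,\\ \partial\log U_p,&q\le p<1.\end{cases}
\]
In both cases let $\zeta=s$ on the first time interval and $\zeta=1$ on the second. Let $h_\rho$ and $\omega_p$ be the diffusions started at $0$ with unit variance and with drifts $\zeta\mu_\rho$ and $\zeta\lambda_p$, where $\mu_\rho=\mu(\rho,h_\rho)$ and $\lambda_p=\lambda(p,\omega_p)$. Put $z_p=\omega_p/\sqrt{1-p}$.

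These are Doob transforms of Brownian motion. On $[0,r]$ the first is Brownian motion reweighted by $\cosh^sh_r$. Afterwards it is Brownian motion whose drift is a random sign of conditional mean $\tanh h_r$. On $[0,q]$ the second is Brownian motion reweighted by $U_q(\omega_q)^s$. Afterwards it is Brownian motion conditioned on $\omega_1>0$. In particular, $h_r$ and $z_q$ have the laws of $h$ and $z$.

By It\^o's formula, $\mu_\rho$ and $\lambda_p$ are martingales. Set
\[
Q(\rho)=\E\mu_\rho^2,\qquad R(p)=\alpha\E\lambda_p^2 .
\]
These functions are continuous and strictly increasing, with $Q(0)=0$, $Q(\infty)=1$ and $R(0)>0$. By (\ref{eq:fixed}), $Q(r)=q$ and $R(q)=r$.

Let $c=\partial\mu$ and $c_\rho=c(\rho,h_\rho)$. For $\rho\le r$ we have $c_\rho=\E[\sech^2h_r\mid h_\rho]+s\Var(\tanh h_r\mid h_\rho)$, so $0<c\le1$ at all times. It\^o's formula gives
\begin{equation}
Q'=\E c_\rho^2,\qquad \frac{d}{d\rho}\E c_\rho=-\zeta Q',\qquad \frac{d}{d\rho}\E c_\rho^2=\E(\partial c)^2-2\zeta\E c_\rho^3\ge-2\zeta Q'. \label{eq:ito1}
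\end{equation}
For $\rho\ge r$ and $p\ge q$ it also gives
\begin{equation}
\frac{d\,\E\cH(h_\rho)}{d\rho}=-\frac{1-Q}{2},\qquad
\frac{d\,\E D(z_p)}{dp}=-\frac{\E u^2}{2(1-p)}=-\frac{(1-p)R'}{2\alpha},\qquad
\frac{d\,\E u(z_p)}{dp}=\frac{\E[u^2-u]}{1-p}. \label{eq:ito2}
\end{equation}

\begin{lemma}\label{lem:moments}
(a) For $q\le p<1$ we have $\E u(z_p)^2\le\frac43\E D(z_p)$ and $\E u(z_p)\le2\E D(z_p)$.

(b) For $\rho\ge r$, the number $d=1-\E\sech^4h_\rho/\E\sech^2h_\rho$ lies in $[0,\frac12]$, and
\[
\E\cH(h_\rho)\le\big(\tfrac7{10}+\tfrac35d\big)\,\E\sech^2h_\rho .
\]
\end{lemma}

\begin{proof}
(a) Put $y=z+\psi$. Then $y'=1-u$, $u'=\psi(1-u)-uy$ and $D'=-\psi(1-u)$. Consider
\[
N=-\frac{yu'}{1-u}=\frac{uy^2}{1-u}-u .
\]
It tends to $0$ at $\pm\infty$; at $-\infty$ this uses $y^2\sim1-u\sim z^{-2}$. Differentiating $\log(N+u)$ shows that at a critical point of $N$,
\[
N^2+(3u^2-2u)N-2u^2+2u^3=0 .
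\]
For $N\ge\frac23$ the left side is at least $\frac49-\frac43u+2u^3\ge(12-8\sqrt2)/27>0$. So $N\le\frac23$ everywhere, which says that $-(u^2)'\le-\frac43D'$. Integration from $z$ to $\infty$ gives $u^2\le\frac43D$.

For the second inequality, note that $\Phi\,(2u^2-u)=(\varphi\,(1-u))'$. Since $u$ decreases, the integral of this function over $[a,b]$ is nonnegative whenever $|b|\le|a|$. The density of $z_p$ is proportional to the product of $\Phi$, a centered normal density, and the Brownian bridge expectation of $U_q(\omega_q)^{s-1}$ given $\omega_p$. The last factor is nonincreasing. The product of the last two factors is therefore a mixture of indicators of such intervals $[a,b]$, and $\E[2u^2-u](z_p)\ge0$. By (\ref{eq:ito2}), $\E[2D-u](z_p)$ is nonincreasing in $p$. Its limit as $p\to1$ is nonnegative, because $z_p\to+\infty$.

(b) The density of $h_\rho$ is $\cosh$ times the convolution of $e^{-h^2/2r}\cosh^{s-1}h$ with a centered normal law, up to a constant. That convolution is even and unimodal. Hence the law of $h_\rho$ is a mixture of laws with density proportional to $\cosh$ on an interval $[-T,T]$. Direct integration gives
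\begin{align*}
\int_0^T\big(\sech^4-\tfrac12\sech^2\big)\cosh&=\tfrac12\sech T\tanh T,\\
\int_0^T\big(\sech^2-\cH\big)\cosh&=\sech T\,\big(T-\cH(T)\sinh T\cosh T\big).
\end{align*}
Expanding in powers of $\tanh T$,
\[
T-\cH(T)\sinh T\cosh T=\sum_{j\ge0}\Big(\frac1{2j+2}-\frac1{2j+3}+\frac1{2j+4}-\cdots\Big)\tanh^{2j+1}T\ge(1-\log2)\tanh T .
\]
Since $1-\log2>\frac3{10}$, we get $\E[\sech^2-\cH]\ge\frac35\E[\sech^4-\frac12\sech^2]\ge0$, which is the claim.
\end{proof}

\subsection{Consequences of nonnegative entropy}

Call $q_1\in[q,1)$ \emph{admissible} if $r_1=R(q_1)$ satisfies $Q(r_1)=q_1$ and $\alpha\E D(z_{q_1})\le\E\cH(h_{r_1})$. By Lemma \ref{lem:saddle}, $q$ is admissible.

\begin{lemma}\label{lem:ladder}
We have $Q(R(p))>p$ for $0\le p<q$, and no $q_1>q$ is admissible.
\end{lemma}

\begin{proof}
Let $q_1$ be admissible. If $q_1=q$, take $p\in[0,q)$ and $\zeta=s$. If $q_1>q$, take $p=q$ and $\zeta=1$. We show that $Q(R(p))>p$ in both cases; in the second case this is a contradiction. Put
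\[
v_1=1-q_1,\qquad \eta=\frac{\zeta(q_1-p)}{v_1},\qquad \eta'=\frac{\zeta\,(q_1-Q(R(p)))}{v_1},\qquad \ell=\zeta\,(r_1-R(p)).
\]
We must show $\eta'<\eta$. Let $d$ be as in Lemma \ref{lem:moments}(b) at time $r_1$, where $\E\sech^2h_{r_1}=v_1$.

Given $\omega_p$, the variable $\omega_{q_1}$ has a density $e^{-V}$ with $V''=(\zeta/v_1)(\eta^{-1}+u)$, where $u=u(z_{q_1})$. Also $\partial\lambda(q_1,\cdot)=-u/v_1$. We apply the Brascamp--Lieb inequality $\Var f\le\E[f'^2/V'']$ \cite{BL}, then the concavity of the harmonic mean, and then Lemma \ref{lem:moments} and admissibility:
\[
\ell=\zeta\alpha\,\E\Var(\lambda_{q_1}\mid\omega_p)\le\frac{\alpha}{v_1}\,\E\frac{u^2}{\eta^{-1}+u}
\le\frac\alpha{v_1}\Big(\frac1{\eta\E u^2}+\frac1{\E u}\Big)^{-1}
\le Y(\eta):=\Big(\frac7{10}+\frac35d\Big)\frac{4\eta}{3+2\eta}.
\]
For $\rho\in[R(p),r_1]$ let $\beta=\zeta(q_1-Q(\rho))/v_1$. By (\ref{eq:ito1}), $\E c_\rho=v_1(1+\beta)$ and $\E c_\rho^2\le v_1(1-d+2\beta)$. As $c\le1$, it follows that $Q'\le v_1\min(1+\beta,1-d+2\beta)$, so
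\[
\ell\ge X(\eta'),\qquad\text{where}\quad X(\eta):=\int_0^\eta\frac{d\beta}{\min(1+\beta,\,1-d+2\beta)} .
\]
It remains to check that $X(\eta)>Y(\eta)$ for $\eta>0$. We use $\log(1+y)>2y/(2+y)$ for $y>0$, and the identity
\[
(3+2\eta)Y(\eta)=(3+2d)\eta-\tfrac15(1-2d)\eta .
\]
If $\eta\le d$, then $X(\eta)>\eta/(1-d+\eta)\ge(3+2d)\eta/(3+2\eta)\ge Y(\eta)$. If $\eta>d$, then
\[
X(\eta)=\artanh d+\log\frac{1+\eta}{1+d}>d+\frac{d^3}3+\frac{2(\eta-d)}{2+\eta+d},
\]
and therefore
\begin{align*}
(3+2\eta)(X-Y)&>d^3+\frac{(1-2d)\eta}5-\frac{(\eta-d)(3d-\eta)}{2+\eta+d}\\
&\ge d^3+\frac{(1-2d)d}5-\frac{d^2}{2+2d}\ \ge\ d\Big(\frac43d^2-\frac9{10}d+\frac15\Big)\ \ge\ 0 .
\end{align*}
Here we used $1/(1+d)\le1-\frac23d$ for $d\le\frac12$. The last quadratic has no real root.
\end{proof}

For $\rho\ge0$ and $0\le p<v$ define the convex functions
\[
I(\rho)=\frac12\int_0^\rho\big(Q(r+\rho')-q\big)d\rho',\qquad
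J(p)=\frac12\int_0^p\big(R(q+p')-r\big)dp',\qquad
J^*(\rho)=\sup_{0\le p<v}\Big(\frac{\rho p}2-J(p)\Big).
\]

\begin{lemma}\label{lem:potential}
$I(\rho)\le J^*(\rho)$ for all $\rho\ge0$.
\end{lemma}

\begin{proof}
Let $\rho(p)$ solve $Q(r+\rho)=q+p$. It suffices to show that
\[
\Delta(p):=J(p)+I(\rho(p))-\tfrac12p\rho(p)=J(p)-\tfrac12\int_0^p\rho(p')\,dp'
\]
is nonpositive on $[0,v)$. Integrating (\ref{eq:ito2}) gives
\begin{align*}
\E\cH(h_{r+\rho})&=\E\cH(h_r)-\tfrac12v\rho+I(\rho),\\
\alpha\E D(z_{q+p})&=\alpha\E D(z_q)-\tfrac12(v-p)\big(R(q+p)-r\big)-J(p).
\end{align*}
The second identity gives $J\le\alpha\E D(z_q)$. Also $\frac12\int_0^v\rho(p)\,dp=\frac12\int_r^\infty(1-Q)=\E\cH(h_r)$. Hence $\Delta(v-)\le-\sigma\le0$, while $\Delta(0)=0$. At a positive interior maximum of $\Delta$ we would have $R(q+p)=r+\rho(p)$, and the two identities would give
\[
\E\cH(h_{r+\rho(p)})-\alpha\E D(z_{q+p})=\sigma+\Delta(p)>0 .
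\]
Then $q+p$ would be admissible, contrary to Lemma \ref{lem:ladder}.
\end{proof}

The last lemma of this section handles the sum over labelings. For $0\le p\le\bar q<1$ let
\[
w_{\bar q,p}=K_{\bar q-p}\big(U_{\bar q}^s+(1-U_{\bar q})^s\big),\qquad w_{1,p}=1 .
\]
These functions take values in $[1,2]$, are even, and are nonincreasing on $[0,\infty)$. The variable $M_p=e^{-\cT}w_{q,p}(\sqrt p\,g)$ has mean one.

\begin{lemma}\label{lem:labels}
Let $b_0=e^{4s}q/r$ and $A=(1-s)^2r/(2q)$. Then $Ab_0\le e^2/8<1$, and
\[
Q(\rho)\le b_0\rho\quad(0\le\rho\le r),\qquad\qquad \alpha\,\E[M_p\log M_p]\le\tfrac14s^2Ap^2\quad(0\le p\le q).
\]
\end{lemma}

\begin{proof}
The maximum of $Ab_0=\frac12e^{4s}(1-s)^2$ is attained at $s=\frac12$. For the other claims we use the following inequality. Suppose that $\xi$ has density proportional to $\exp(-x^2/2a+V(x))$, with $V$ even and $V'(x)\le\kappa x$ for $x>0$. For odd $f$ we have $f'^2\ge(f^2/x)'$, so integration by parts gives
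\begin{equation}
\E f'(\xi)^2\ge(1/a-\kappa)\,\E f(\xi)^2. \label{eq:hardy}
\end{equation}

On $[0,r]$ the bounded odd function $N=\partial c$ solves $\partial_\rho N+\frac12\partial^2N+s\mu\,\partial N+3scN=0$. It is nonpositive on $[0,\infty)$ at time $r$, and by the maximum principle at earlier times too. Hence $\mu(\rho,x)\le c(\rho,0)x$ for $x>0$. Now (\ref{eq:hardy}), with $\xi=h_\rho$ and $V'=s\mu$, yields $Q'\ge(1/\rho-sc(\rho,0))Q$. Since $\partial_\rho\log K_{r-\rho}\cosh^s(0)=-\frac s2c(\rho,0)$, we obtain
\[
\log\frac{Q(\rho)/\rho}{q/r}\le s\int_0^rc(\rho',0)\,d\rho'=2\log\E\cosh^s(\sqrt r\,g)\le2s\,\E\log\cosh h\le2s\,\E[h\tanh h].
\]
By (\ref{eq:fixed}), Lemma \ref{lem:moments} and $\sigma\ge0$, we have $\E[h\tanh h]=\alpha\E u/v\le2\alpha\E D/v\le2\E\cH/v\le2$. This proves $Q(\rho)\le b_0\rho$.

Let $y$ be an independent fair sign and put $\tilde\omega=y\omega$. On $[0,q]$ this is Brownian motion reweighted by $w_{q,q}(\tilde\omega_q)$. Its drift is $s\tilde\lambda_p$, where $\tilde\lambda_p=s^{-1}\partial\log w_{q,p}(\tilde\omega_p)$ is a martingale. With $\tilde R(p)=\alpha\E\tilde\lambda_p^2$ we have
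\[
\alpha\E[M_p\log M_p]=\frac{s^2}2\int_0^p\tilde R(p')\,dp'.
\]
By (\ref{eq:hardy}) with $\kappa=0$, $\tilde R'\ge\tilde R/p$, so $\tilde R(p)\le p\tilde R(q)/q$. It remains to show $\tilde R(q)\le a^2r/2$, where $a=1-s$.

Write $U_q=e^\theta/(2\cosh\theta)$. Given $\tilde\omega_q$, the sign $y$ has mean $\tanh s\theta$, and $y\lambda_q=\theta'(y-\tanh\theta)$ has mean $\tilde\lambda_q$. Therefore
\[
\frac{\tilde\lambda_q^2}{\E[\lambda_q^2\mid\tilde\omega_q]}=\frac{\sinh^2a\theta}{\sinh^2a\theta+\cosh^2\theta}.
\]
This is at most $a^2/2$. Indeed, $a^2(2-a^2)\le1$, so comparison of power series gives
\[
\cosh^2\theta-(2a^{-2}-1)\sinh^2a\theta\ge1-(1-a^2)\theta^2+\tfrac13(1-a^2)^2\theta^4>0 .\qedhere
\]
\end{proof}

\section{Probabilistic analysis}
\label{sec:prob}

For a random vector or matrix $B$, let $\KL(B)$ be the relative entropy of its law with respect to the standard normal law. Let $\KL(B\mid\cA)$ be the average of this quantity over the conditional laws given $\cA$. Shannon entropy is denoted by $\Ent$.

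\subsection{Lower-bounding $\E W_t$}
\label{sec:lower}

Suppose that a random pair $(H',x)$ always satisfies $H'x>0$. Then $\Ent(x\mid H')\le\E\log Z(H')$, and Jensen's inequality gives
\begin{equation}
\log\E Z^t\ge t\Ent(x\mid H')-\KL(H'). \label{eq:gibbs}
\end{equation}
We construct such a pair in three steps. First we hide a sign vector in a nearly Gaussian matrix. Next we attach a part of bounded rank, which makes that vector an approximate solution. Finally we remove the error.

The construction has parameters $k\in\mathbb N$ and $\eps,\delta\in(0,1)$. A quantity is \emph{negligible} if it tends to zero when first $n\to\infty$, then $\delta\to0$, and then $k\to\infty$ and $\eps\to0$.

\subsubsection{Hiding a sign vector}

Give each column $i$ an independent copy of $(h_\rho)_{\rho\le r}$, and each row $a$ an independent copy of $(\omega_p)_{p\le1}$. Let $\cA$ consist of the column paths and of the row paths up to time $q$. Write $z_a$ for $z_q$ in row $a$.

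Round the numbers $\tanh h_r$, with error at most $\delta$, to a fixed finite subset of $(-1,1)$. This divides the columns into blocks. Let $\cX$ be the set of sign vectors that have $\lfloor n'(1+\bar\mu)/2\rfloor$ positive entries in each block of size $n'$ and rounded value $\bar\mu$. Draw $x$ uniformly from $\cX$, and put
\[
\bar x=\E[x\mid\cA],\qquad \hat x=\frac{x-\bar x}{\|x-\bar x\|}.
\]
Permutations within blocks act transitively on $\cX$, so $\|x-\bar x\|$ is constant on $\cX$. Up to negligible errors, $\|x-\bar x\|^2/n$ equals $v$ and $n^{-1}\log|\cX|$ equals $\E\cH(h)$.

In row $a$ let $\xi_a=(\omega_1-\omega_q-v\lambda_q)/\sqrt v$. Given $\cA$, it is a standard normal variable conditioned to exceed $-z_a$ and then centered. Its density with respect to $N(0,1)$ is at most $e/\Phi(z_a)$. Take new standard normals $g_a$. If $|z_a|\le1/\eps$, set $\tilde\xi_a=\sqrt{1-\eps}\,\xi_a+\sqrt\eps\,g_a$ with probability $1-\eps$. In all other cases set $\tilde\xi_a=g_a$. The conditional density $L_{z_a}$ of $\tilde\xi_a$ with respect to $N(0,1)$ lies between two positive constants that depend only on $\eps$. Define
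\[
B=\tilde\xi\,\hat x^T+B_0(\mathrm{Id}-\hat x\hat x^T),
\]
where $B_0$ is an independent standard normal matrix. Given $(\cA,x)$, the rows $b_a$ of $B$ are independent, with densities $L_{z_a}(b\cdot\hat x)$ with respect to the standard normal law. The information that $B$ carries about $x$ is at most $\KL(B\mid\cA,x)\le m\E D(z)$. Hence
\begin{equation}
n^{-1}\Ent(x\mid\cA,B)\ge\sigma-\text{negligible}. \label{eq:entropy}
\end{equation}

\begin{lemma}\label{lem:hidden}
The quantity $n^{-1}\KL(B\mid\cA)$ is negligible.
\end{lemma}

\begin{proof}
We use the adaptive interpolation and the overlap concentration argument of Barbier and Macris \cite{BM}, adding one row at a time. By bounded convergence we may fix the column paths and assume that the block frequencies converge to their means.

Let $Y=\sqrt{\rho nv}\,\hat x+{\bf g}$, with ${\bf g}$ standard normal in $\mathbb R^n$, and put
\[
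\Psi_j(\rho)=\KL(b_1,\dots,b_j,Y\mid z_1,\dots,z_j).
\]
We must bound $\Psi_m(0)$. Let $\langle\cdot\rangle$ average over independent samples $x^1,x^2$ from the posterior law of $x$ given these observations. Put $O_{12}=v\,\hat x^1\cdot\hat x^2$ and $O_{1*}=v\,\hat x^1\cdot\hat x$. These two overlaps have the same law. Denote their mean by $p_j(\rho)\in[0,v]$ and their variance by $V_j(\rho)$. By the relation between mutual information and mean square error \cite{GSV}, $\Psi_j'=np_j/2$, and $p_j$ is nondecreasing.

Let $J_\eps(p)=J((1-\eps)p)$ for $p\in[0,v]$, and let $\bar\rho=1+2J_\eps'(v)$. Since $J_\eps\le J$, Lemma \ref{lem:potential} gives $J_\eps^*\ge I$.

\emph{No rows.} We have $\Psi_0(\rho)=n\rho v/2-\log|\cX|+\Ent(x\mid Y)$ and $\Ent(x\mid Y)\le\sum_i\Ent(x_i\mid Y_i)$. Thus, up to an error that is negligible uniformly on $[0,\bar\rho]$,
\begin{equation}
n^{-1}\Psi_0(\rho)\le\tfrac12\rho v-\E\cH(h_r)+\E\cH(h_{r+\rho})=I(\rho). \label{eq:norows}
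\end{equation}

\emph{One more row.} The increment $\Psi_{j+1}-\Psi_j$ is $\E[\Lambda\log\Lambda]$, where $\Lambda=\langle L_z(b\cdot\hat x^1)\rangle$, and $z$ and the standard normal vector $b$ are new. Let $\bar e=\langle\hat x^1\rangle$ and $\Lambda_0=K_{1-\|\bar e\|^2}L_z(b\cdot\bar e)$. Let $C(\theta)$ be the mean of $L_z(g)L_z(g')$ for standard normals of correlation $\theta$. This function is continuous on $[-1,1]$, and
\[
\E_{z,b}(\Lambda-\Lambda_0)^2=\langle C(\hat x^1\cdot\hat x^2)\rangle-2\langle C(\hat x^1\cdot\bar e)\rangle+C(\|\bar e\|^2).
\]
All three arguments have mean $p_j/v$ and variance at most $V_j/v^2$.

Now $\E_b[\Lambda_0\log\Lambda_0]$ is the relative entropy of $\sqrt\theta\,\tilde\xi+\sqrt{1-\theta}\,g$ given $z$, where $\theta=\|\bar e\|^2$. By the Brownian bridge formula, $\sqrt\theta\,\xi+\sqrt{1-\theta}\,g$ has the conditional law of $(\omega_{q+p}-\omega_q-p\lambda_q)/\sqrt p$ with $p=\theta v$. By Girsanov's theorem its mean relative entropy is at most $\frac12\int_0^p\E(\lambda_{q+p'}-\lambda_q)^2dp'=J(p)/\alpha$. By convexity, the corresponding bound for $\tilde\xi$ is $J_\eps(p)/\alpha$. Consequently
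\begin{equation}
\Psi_{j+1}(\rho)-\Psi_j(\rho)\le\alpha^{-1}J_\eps(p_j(\rho))+\varpi(V_j(\rho)), \label{eq:onerow}
\end{equation}
where $\varpi$ is bounded, independent of $n$ and $j$, and tends to $0$ at $0$.

\emph{Concentration.} We claim that $\int_0^{\bar\rho}V_j\,d\rho\to0$, uniformly in $j\le m$. With $\theta=\sqrt\rho$ let
\[
f(\theta)=\frac1n\log\sum_{x^1\in\cX}\exp\big(n\theta^2O_{1*}+\theta\sqrt{nv}\,{\bf g}\cdot\hat x^1\big)\prod_{a\le j}L_{z_a}(b_a\cdot\hat x^1),\qquad
\cL=2\theta O_{1*}+\sqrt{v/n}\;{\bf g}\cdot\hat x^1 .
\]
Then $f'=\langle\cL\rangle$ and $f''=n\langle(\cL-\langle\cL\rangle)^2\rangle+2\langle O_{1*}\rangle$. Since $\E f'$ is locally bounded, the expected posterior variance of $\cL$ has integral $O(1/n)$ over bounded intervals.

By transitivity, the law of $f(\theta)$ given $x$ does not depend on $x$. Bounded differences in the rows and the Gaussian Poincar\'e inequality in ${\bf g}$ then give $\Var f=O(1/n)$. The function $f+v\theta^2$ is convex, so comparing its derivative with difference quotients gives $\int\Var f'\,d\theta\to0$. Hence the total variance of $\cL$ has vanishing integral. Finally, Gaussian integration by parts gives
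\[
\Cov(O_{1*},\cL)=2\theta V_j-\theta\Cov(O_{1*},O_{12})\ge\theta V_j .
\]
So $V_j\le\min(1,\theta^{-2}\Var\cL)$, which proves the claim.

\emph{Interpolation.} For $\rho\in[0,\delta]$ define $\rho_m=\rho$ and, going backwards,
\[
\rho_j=\rho_{j+1}+\frac2{\alpha n}J_\eps'\big(p_j(\rho_{j+1})\big).
\]
All $\rho_j$ lie in $[0,\bar\rho]$. Write $p=p_j(\rho_{j+1})$. By (\ref{eq:onerow}) and the convexity of $\Psi_j$,
\[
\Psi_{j+1}(\rho_{j+1})-\Psi_j(\rho_j)\le\frac{J_\eps(p)-pJ_\eps'(p)}\alpha+\varpi(V_j(\rho_{j+1}))
=-\frac{J_\eps^*(2J_\eps'(p))}\alpha+\varpi(V_j(\rho_{j+1})).
\]
We sum over $j$ and use the convexity of $J_\eps^*$, together with $J^*_\eps(0)=0$ and $J_\eps^*\ge I$:
\[
\Psi_m(0)\le\Psi_m(\rho)\le\Psi_0(\rho_0)-nI(\rho_0-\rho)+\sum_{j<m}\varpi(V_j(\rho_{j+1})).
\]
By (\ref{eq:norows}) and $I'\le\frac12$, the first two terms contribute at most a negligible multiple of $n$. Each map $\rho\mapsto\rho_j$ is increasing and does not decrease distances. So the average of the last sum over $\rho\in[0,\delta]$ is $o(n)$.
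\end{proof}

\subsubsection{Attaching a part of bounded rank}

This step reverses the Gaussian conditioning of Bolthausen's iteration \cite{Bol}. Instead of reading a matrix along adaptively chosen directions, we prescribe the results and assemble the matrix from them.

Let $q_0=r_0=0$, $r_j=R(q_{j-1})$ and $q_j=Q(r_j)$. By Lemma \ref{lem:ladder}, these sequences increase strictly to $q$ and $r$. Write $\mu^j=\mu_{r_j}$, $\lambda^j=\lambda_{q_j}$, $\lambda^{-1}=0$, $\Delta r_j=r_j-r_{j-1}$ and $\Delta q_j=q_j-q_{j-1}$. For $1\le j\le k$ put
\begin{align*}
G_j&=\frac{h_{r_j}-h_{r_{j-1}}-s\mu^{j-1}\Delta r_j}{\sqrt{\Delta r_j}},&
e_j&=\frac{\mu^j-\mu^{j-1}}{\sqrt{\Delta q_j}},\\
G_j'&=\frac{\omega_{q_j}-\omega_{q_{j-1}}-s\lambda^{j-1}\Delta q_j}{\sqrt{\Delta q_j}},&
f_j&=\frac{\lambda^{j-1}-\lambda^{j-2}}{\sqrt{\Delta r_j/\alpha}} .
\end{align*}
Because $\mu$ and $\lambda$ are martingales, $(G_j)$ and $(G_j')$ are martingale differences, and $(e_j)$ and $(f_j)$ are orthonormal in $L^2$. Also, $e_j$ is a function of $G_1,\dots,G_j$, and $f_j$ is a function of $G'_1,\dots,G'_{j-1}$.

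Evaluate these variables in each column or row. This gives vectors ${\bf G}_j\in\mathbb R^n$ and ${\bf G}_j'\in\mathbb R^m$. After the Gram--Schmidt procedure, with any fixed rule in case of linear dependence, it also gives orthonormal vectors ${\bf e}_j\in\mathbb R^n$ and ${\bf f}_j\in\mathbb R^m$. Let $\Pi_j$ and $\Pi_j'$ project onto the orthogonal complements of ${\bf e}_1,\dots,{\bf e}_j$ and of ${\bf f}_1,\dots,{\bf f}_j$. Define
\begin{equation}
\hat H=\sum_{j=1}^k{\bf f}_j{\bf G}_j^T\Pi_{j-1}+\sum_{j=1}^k\Pi_j'{\bf G}_j'{\bf e}_j^T+\Pi_k'B\Pi_k . \label{eq:Hhat}
\end{equation}
Let $\boldsymbol\omega_1\in\mathbb R^m$ be the vector of endpoints of the row paths. Its entries are positive.

\begin{lemma}\label{lem:matrix}
We have $n^{-1}\KL(\hat H)\le s\sigma-\tau+\alpha\log2+\text{negligible}$. Moreover, $n^{-1}\E\|\hat Hx/\sqrt n-\boldsymbol\omega_1\|^2$ is negligible.
\end{lemma}

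\begin{proof}
The matrix $\hat H$ is a deterministic function of ${\bf G}_1,{\bf G}_1',\dots,{\bf G}_k,{\bf G}_k',B$. If these inputs were independent and standard normal, then $\hat H$ would be standard normal. To see this, add the terms of (\ref{eq:Hhat}) in the reverse order of the inputs. Given the inputs up to ${\bf G}_k$, the sum $\Pi_k'{\bf G}_k'{\bf e}_k^T+\Pi_k'B\Pi_k$ has the law of $\Pi_k'B\Pi_{k-1}$, which does not involve ${\bf G}_k$. Adding ${\bf f}_k{\bf G}_k^T\Pi_{k-1}$ gives the law of $\Pi_{k-1}'B\Pi_{k-1}$, which does not involve ${\bf G}_{k-1}'$, and so on. By data processing,
\[
\KL(\hat H)\le n\KL(G_1,\dots,G_k)+m\KL(G_1',\dots,G_k')+\KL(B\mid\cA).
\]
The map from the normalized increments of the column path to $(G_j)$ is triangular with unit Jacobian. It preserves differential entropy and lowers the $j$th second moment by $s^2q_{j-1}\Delta r_j$. The whole path has relative entropy $s\E\log2\cosh h-\cS$ with respect to Brownian motion. The same reasoning applies to the rows, so
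\begin{align*}
\KL(G_1,\dots,G_k)&\le s\E\log2\cosh h-\cS-\tfrac12s^2\textstyle\sum_jq_{j-1}\Delta r_j,\\
\alpha\KL(G_1',\dots,G_k')&\le\alpha\big(s\E\log\Phi(z)-\cT+\log2\big)-\tfrac12s^2\textstyle\sum_jr_j\Delta q_j .
\end{align*}
The two sums add up to $q_kr_k$, which tends to $qr$. By (\ref{eq:sigma}) and $\tau=\cS-s\chi r/2+\alpha\cT$, the total tends to $s\sigma-\tau+\alpha\log2$. Together with Lemma \ref{lem:hidden}, this gives the first claim.

For the second we use the law of large numbers. Given $\cA$, the covariance matrix of $x$ has norm at most $2$. So in normalized inner products with ${\bf e}_j$ or ${\bf G}_j$, the vector $x$ may be replaced by the vector of the $\mu_r$, with negligible error. By the martingale property and (\ref{eq:ito1}), which gives $\E c_\rho+sQ(\rho)=\chi$ on $[0,r]$,
\[
\E[\mu_re_j]=\sqrt{\Delta q_j},\qquad \E[\mu_rG_j]=\sqrt{\Delta r_j}\,(\chi-sq_{j-1}).
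\]
Also $\E[G_je_l]=0$ for $l<j$, $\E[G_j'f_l]=0$ for $l\le j$, and $\E[\tilde\xi f_l]=0$ for $l\le k$. Up to a negligible mean square error, the two sums in (\ref{eq:Hhat}) therefore contribute to an entry of $\hat Hx/\sqrt n$ the amount
\[
\sum_{j=1}^k(\lambda^{j-1}-\lambda^{j-2})(\chi-sq_{j-1})+\sum_{j=1}^k\sqrt{\Delta q_j}\,G_j'=\omega_{q_k}+(\chi-sq_k)\lambda^{k-1}.
\]
The equality is a summation by parts. As $k\to\infty$ the right side tends to $\omega_q+v\lambda_q$ in $L^2$.

Next, $\|\Pi_kx/\sqrt n-\sqrt v\,\hat x\|$ is negligible, because $\E(\mu_r-\mu^k)^2=q-q_k$. With probability tending to one, $\|B\|\le C\sqrt n$ for a constant $C$ independent of $k,\eps,\delta$. So the last term of (\ref{eq:Hhat}) contributes $\sqrt v\,\tilde\xi$, which tends to $\sqrt v\,\xi$ in $L^2$ as $\eps\to0$. The total is $\omega_q+v\lambda_q+\sqrt v\,\xi=\omega_1$. These estimates hold in probability. They pass to expectations because $\|\hat H\|^2/n$ is bounded in $L^2$ as $n\to\infty$.
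\end{proof}

\subsubsection{Removing the error}

Fix a large number $\kappa$. Let $H'=(\kappa\hat H+H'')/\sqrt{1+\kappa^2}$, where, given $(\hat H,x)$, the matrix $H''$ is standard normal conditioned on $H'x>0$. The conditioning has relative entropy
\[
\mathcal C=-\E\sum_{a=1}^m\log\Phi\big(\kappa(\hat Hx)_a/\sqrt n\big).
\]
Without the conditioning, this step would preserve the standard normal law and reveal nothing new about $x$. The chain rule therefore gives
\[
\KL(H')\le\KL(\hat H)+\mathcal C,\qquad \Ent(x\mid H')\ge\Ent(x\mid\hat H)-\mathcal C\ge\Ent(x\mid\cA,B)-\mathcal C .
\]
For $y\ge0$ we have $-\log\Phi(y+y')\le-\log\Phi(y)+|y'|+y'^2/2$. By Lemma \ref{lem:matrix}, $\mathcal C/n\le-\alpha\E\log\Phi(\kappa\omega_1)+\text{negligible}$, and the first term tends to $0$ as $\kappa\to\infty$.

We insert these bounds, (\ref{eq:entropy}) and Lemma \ref{lem:matrix} into (\ref{eq:gibbs}). The result is
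\[
\liminf n^{-1}\log\E Z^t\ge\tau-\alpha\log2-(s-t)\sigma .
\]
The last term vanishes by Lemma \ref{lem:saddle}. In view of (\ref{eq:WZ}), we have proved the following.

\begin{theorem}\label{thm:lower}
If $0<t<1$ and $\tau(t,\alpha)<\log2$, then $\liminf_{n\to\infty}n^{-1}\log\E W_t\ge\tau(t,\alpha)$.
\end{theorem}

\subsection{Upper-bounding $\E W_t^{1+\eps}$}
\label{sec:upper}

Since $W_t\le W_s$, it is enough to treat $W_s$. In this subsection $\eps\in(0,(1-s)/s)$ is small and fixed, and $\vartheta=1+\eps$. We add external fields and compare the resulting free energy with a test function at a point of contact, following Mourrat \cite{Mou}.

Let $\gamma_1,\dots,\gamma_n$ be independent centered Gaussian processes on $\{-1,1\}^n$, where $\gamma_k$ has covariance $((2+x\cdot x'/n)/3)^k$. Let $\xi$ and $\eta$ be standard normal in $\mathbb R^n$. For a matrix with any number of rows, and for $a,\rho\ge0$ and $\theta\in[0,3]^n$, put
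\[
\mathcal Z_y=\sum_{x\text{ in the cell of }y}\exp\Big((\sqrt\rho\,\xi+\sqrt a\,\eta)\cdot x+n^{1/4}\sum_k2^{-k}\theta_k\gamma_k(x)\Big),\qquad
V=\sum_y\E_{\eta,\gamma}\mathcal Z_y^s .
\]
We call the rows and $\xi$ the \emph{outer variables}. Given them, draw $(y,\eta,\gamma)$ with density $\mathcal Z_y^s/V$. Let $\nu$ be the Gibbs measure on the cell of $y$ whose normalizing constant is $\mathcal Z_y$. A new row $b$ changes $V$ into $V^+$, where
\[
V^+/V=\E_\nu\big[\pi^s+(1-\pi)^s\big]\in[1,2],\qquad \pi=\nu(\{x:b\cdot x>0\}).
\]
Here $\E_\nu$ averages over the random measure $\nu$.

\subsubsection{Adding a row}

We need the structure theorem for the Ghirlanda--Guerra identities. It combines Talagrand's positivity principle with Panchenko's ultrametricity theorem.

\begin{theorem}[{\cite[Chapter 2]{Pan}}]\label{thm:GG}
Let $(O_{ll'})_{l,l'\ge1}$ be a bounded positive semidefinite random array whose law is invariant under finite permutations of the indices. Suppose that for all $L\ge2$, all bounded measurable $F$, and all bounded measurable functions $f$ of $(O_{ll'})_{l<l'\le L}$,
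\[
L\,\E[fF(O_{1,L+1})]=\E f\;\E F(O_{12})+\sum_{l=2}^L\E[fF(O_{1l})].
\]
Then $O_{12}\ge0$ almost surely. The off-diagonal array is the limit in law of the overlap arrays of any sequence of Ruelle probability cascades whose overlap laws converge to the law of $O_{12}$.
\end{theorem}

We also use two standard properties of cascades from the same chapter: the invariance of marked Poisson--Dirichlet weights, and the recursive formula for the free energy. Put
\[
\Gamma(\bar q,p)=\E\,w_{\bar q,p}(\sqrt p\,g)^\vartheta,\qquad0\le p\le\bar q\le1 .
\]

\begin{lemma}\label{lem:row}
For each $n$ fix the outer variables and $a,\rho,\theta$, with all $\theta_k\in[1,2]$. Assume that:
\begin{enumerate}
\item[(i)] for each $k$, the total variance of $\gamma_k(x)$ is $o(\sqrt n)$ when $x$ is sampled from $\nu$;
\item[(ii)] the mean of $x\cdot x'/n$ tends to $\bar q$ when $x,x'$ are sampled from the same $\nu$;
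\item[(iii)] $x\cdot x'/n\to\bar p$ in probability when $x,x'$ are sampled from independent copies of $\nu$.
\end{enumerate}
Then $0\le\bar p\le\bar q$ and $\limsup\E_b(V^+/V)^\vartheta\le\Gamma(\bar q,\bar p)$.
\end{lemma}

\begin{proof}
Let $\bar x$ be the mean of $x$ under $\E_\nu\nu$. Then $\|\bar x\|^2/n\to\bar p$, and $\bar p\le\bar q$ by Jensen's inequality. Let $e=\bar x/\|\bar x\|$ if $\bar p>0$, and $e=0$ otherwise. Put $x^\perp=x-(x\cdot e)e$. By (iii), $x\cdot e/\sqrt n\to\sqrt{\bar p}$ in probability. Hence
\[
b\cdot x/\sqrt n=\sqrt{\bar p}\,g+b\cdot x^\perp/\sqrt n+o(1),
\]
with $g$ independent of the second term. For samples from independent copies of $\nu$, the second terms are asymptotically uncorrelated. Approximating $\pi^s+(1-\pi)^s$ uniformly by polynomials, we see that the variance of $V^+/V$ given $g$ tends to zero for $g\ne0$. It is therefore enough to prove, for fixed $g\neq0$, that
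\begin{equation}
\limsup\E[\pi^s\mid g]\le K_{\bar q-\bar p}U_{\bar q}^s(\sqrt{\bar p}\,g), \label{eq:pis}
\end{equation}
where $U_1$ is the indicator of $[0,\infty)$. The term $(1-\pi)^s$ is symmetric.

As in \cite{Tal}, we convert the power $s$ into Poisson--Dirichlet weights. Take a Poisson process $(u_i)$ with intensity $u^{-1-s}du$. Mark its points with independent copies of $(y,\eta,\gamma)$, with $y$ uniform over the nonempty cells. Consider the measure on pairs $(i,x)$ that chooses $i$ proportionally to $u_i\mathcal Z_{y_i}$, and then $x$ from the Gibbs measure of the $i$th mark. By the invariance property, it is a mixture of independent copies of $\nu$ with independent Poisson--Dirichlet$(s)$ weights.

For samples $(i_l,x^l)$ from this measure let
\[
O_{ll'}={\bf 1}\{i_l=i_{l'}\}\,\frac{2+x^l\cdot x^{l'}/n}{3}.
\]
The $k$th perturbation has covariance $O^k$ and coefficient at least $2^{-k}n^{1/4}$. Gaussian integration by parts and (i) show that every subsequential limit of $(O_{ll'})$ satisfies the identities of Theorem \ref{thm:GG}, first for powers $F$ and hence for all $F$.

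The limit of the positive semidefinite array ${\bf 1}\{i_l=i_{l'}\}\,x^{l\perp}\cdot x^{l'\perp}/n$ is an entrywise function of $(O_{ll'})$, so it satisfies the identities too. By positivity, the limiting overlap $O^\nu$ of two samples from the same $\nu$ is at least $\bar p$.

By Theorem \ref{thm:GG} we may approximate the array by cascades whose overlap law has mass $s$ at zero, and otherwise approximates the law of $(2+O^\nu)/3$ on $[(2+\bar p)/3,1]$. The array of $L$ samples from one $\nu$ is recovered by conditioning on $O_{1l}\ge\frac13$ for all $l\le L$.

Replace the indicator in $\pi$ by a smooth majorant $f$ that is positive and constant near $\pm\infty$, and call the result $\pi_f$. The moments of $\pi_f$ depend continuously on the law of the array. For a cascade, the recursive formula states that $s^{-1}\log\E[\pi_f^s\mid g]=\Lambda(\bar p,\sqrt{\bar p}\,g)$, where
\[
\partial_p\Lambda+\tfrac12\big(\partial^2\Lambda+\zeta(p)(\partial\Lambda)^2\big)=0,\qquad\Lambda(1,\cdot)=\log f,\qquad\zeta(p)=s+(1-s)\Prob(O^\nu\le p).
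\]
Let $\Upsilon=s^{-1}\log K_{a_1}(K_{a_2}f)^s$. Differentiation gives
\[
\partial_{a_1}\Upsilon=\tfrac12\big(\partial^2\Upsilon+s(\partial\Upsilon)^2\big),\qquad
\partial_{a_2}\Upsilon\ge\tfrac12\big(\partial^2\Upsilon+(\partial\Upsilon)^2\big).
\]
The gap in the inequality is $\frac12(1-s)$ times a variance of $\partial\log K_{a_2}f$. With $a_2=\int_p^1\Prob(O^\nu\le p')\,dp'$ and $a_1=1-p-a_2$, the function $\Upsilon$ is thus a supersolution with the same terminal value. So $\Lambda\le\Upsilon$. At $p=\bar p$ we have $a_2=1-\E O^\nu$, which tends to $1-\bar q$ along the approximation. Letting $f$ decrease to $U_1$ gives (\ref{eq:pis}).
\end{proof}

\begin{lemma}\label{lem:Gamma}
Let $q\le\bar q\le1$ and $0\le\bar p\le\bar q$, and let $p=\max\{0,\ \bar p-\frac{1-s}{\eps s}(\bar q-q)\}$. There is an absolute constant $C$ such that
\[
e^{-\vartheta\cT}\,\Gamma(\bar q,\bar p)\le1+\frac{\eps s^2Ap^2}{4\alpha}+C\eps^2 .
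\]
\end{lemma}

\begin{proof}
Write $w=w_{\bar q,\bar p}$, $U^+=U_{\bar q}$ and $U^-=1-U_{\bar q}$. For $\bar q<1$, the heat equation gives $\partial_{\bar p}\Gamma=\frac12\vartheta\eps\,\E[w^{\vartheta-2}(\partial w)^2]\ge0$. Together with the Cauchy--Schwarz inequality, it also gives
\[
\partial_{\bar q}w=-\frac{s(1-s)}2K_{\bar q-\bar p}\sum_\pm(U^\pm)^{s-2}(\partial U^\pm)^2\le-\frac{1-s}{2s}\,\frac{(\partial w)^2}{w}.
\]
Hence $\partial_{\bar q}\Gamma\le-\frac{1-s}{\eps s}\partial_{\bar p}\Gamma$. Decrease $\bar q$ to $q$ at unit speed, and at the same time decrease $\bar p$ at speed $\frac{1-s}{\eps s}>1$, stopping it at $0$. This path stays in the domain, ends at $(q,p)$, and does not decrease $\Gamma$. The case $\bar q=1$ follows by continuity. Finally, $M_p\in[\frac12,2]$, so
\[
e^{-\vartheta\cT}\Gamma(q,p)=\E M_p^{1+\eps}\le1+\eps\E[M_p\log M_p]+C\eps^2,
\]
and Lemma \ref{lem:labels} applies.
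\end{proof}

\subsubsection{The comparison}

For $\ell\in[0,\alpha]$, let the number $j$ of rows be Poisson with mean $\ell n$, and count $j$ among the outer variables. Define
\[
F(\ell,a,\rho,\theta)=\frac1\vartheta\log\E\big(e^{-j\cT}V\big)^\vartheta .
\]
Let $\tilde\E$ average over the outer variables reweighted by $(e^{-j\cT}V)^\vartheta$. Let $\bar q_n$ and $\bar p_n$ be the means of the overlaps in (ii) and (iii) of Lemma \ref{lem:row}, averaged by $\tilde\E$. With $\mathsf D=\partial_\rho-\partial_a$ we have
\begin{equation}
\partial_\ell F=\frac n\vartheta\Big(e^{-\vartheta\cT}\tilde\E\,\E_b(V^+/V)^\vartheta-1\Big),\qquad
\partial_aF=\frac{ns}2\big(1-(1-s)\bar q_n\big),\qquad
\mathsf DF=\frac{n\eps s^2}2\,\bar p_n . \label{eq:first}
\end{equation}

To compute $\mathsf D^2F$, regard $V$ as a function of the field $\sqrt\rho\,\xi$. It solves the heat equation with time $a$. Let $\bar x$ and $\Sigma$ be the mean and the covariance matrix of $\E_\nu\nu$. The gradient of $\log V$ is $\mathsf m=s\bar x$, and its Hessian satisfies $\mathsf C\succeq s^2\Sigma$. Applying $\frac12\Delta-\partial_a$ twice to $V^\vartheta$, where $\Delta$ is the Laplacian in the field, gives
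\begin{equation}
\mathsf D^2F=\frac\eps2\,\tilde\E\big[\operatorname{tr}\mathsf C^2+2\eps\,\mathsf m^T\mathsf C\,\mathsf m\big]+\frac{\vartheta\eps^2}4\,\widetilde{\Var}\,\|\mathsf m\|^2 . \label{eq:second}
\end{equation}

Given the outer variables, Gaussian integration by parts shows that the mean of $\gamma_k(x)$ is
\begin{equation}
n^{1/4}2^{-k}\theta_k\Big(1-(1-s)\,\E_\nu\,\nu^{\otimes2}\big[((2+x\cdot x'/n)/3)^k\big]\Big). \label{eq:gammamean}
\end{equation}
So $0\le\partial_{\theta_k}F\le\sqrt n\,4^{-k}\theta_k$. The second derivative in $\theta_k$ is $\sqrt n\,4^{-k}$ times a sum of three variances of $\gamma_k(x)$. They are taken within $\nu$, over $\nu$, and over the outer variables, with coefficients $1$, $s$ and $\vartheta$. Hence $\partial^2_{\theta_k}F$ is at least $s\sqrt n\,4^{-k}$ times the total variance.

Define $b(\ell)$ by $1/b(\ell)=1/b_0-A\ell/\alpha$. By Lemma \ref{lem:labels}, it is positive and finite on $[0,\alpha]$. It satisfies $b'=Ab^2/\alpha$. With $C$ from Lemma \ref{lem:Gamma}, let
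\[
\Omega=F-\frac{ns\chi}2(a+\rho)-\frac{n\eps s^2}4b(\ell)\rho^2+\sqrt n\log(a\rho)-2\sqrt n\sum_k4^{-k}(\theta_k-1)^2-(C+1)\eps^2n\ell .
\]
Since $\cS(s,r')\le\log2+s^2r'/2$, we have $F\le O(n)+ns^2(a+\vartheta\rho)/2$. As $\chi>s$, the function $\Omega$ attains its maximum over $\ell\in[0,\alpha]$, $a,\rho>0$ and $\theta\in[0,3]^n$.

\emph{We claim that $\ell=0$ at every maximizer, for large $n$.} Suppose instead that $\ell>0$ along a subsequence. Then $\partial_\ell\Omega\ge0$. The conditions $\partial_a\Omega=\mathsf D\Omega=0$ read
\[
\frac{s(1-s)}2(\bar q_n-q)=\frac1{a\sqrt n},\qquad
\frac{\eps s^2}2\big(\bar p_n-b(\ell)\rho\big)=\frac1{a\sqrt n}-\frac1{\rho\sqrt n}.
\]
They imply that $\rho=O(1)$, that $1/a$ and $1/\rho$ are $O(\sqrt n)$, and that
\begin{equation}
\bar q_n\ge q,\qquad \bar p_n-\frac{1-s}{\eps s}(\bar q_n-q)\le b(\ell)\rho . \label{eq:foc}
\end{equation}
Pass to a further subsequence on which $\ell$ and $\rho$ converge and $(\bar q_n,\bar p_n)\to(\bar q,\bar p)$.

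The condition $\mathsf D^2\Omega\le0$ gives $\mathsf D^2F=O(n^{3/2})$. By (\ref{eq:second}), both $\tilde\E\operatorname{tr}\Sigma^2$ and the variance of $\|\bar x\|^2$ are $o(n^2)$. Hence the overlap in (iii) concentrates at $\bar p$.

The bounds on $\partial_{\theta_k}F$ force $\theta_k\in[1,2]$. Then $\partial^2_{\theta_k}\Omega\le0$ bounds the total variance of $\gamma_k(x)$ by $4/s$. By (\ref{eq:gammamean}) with $k=1$, the mean overlap in (ii), given the outer variables, concentrates at $\bar q$.

Thus (i)--(iii) hold uniformly on a set of outer variables whose $\tilde\E$-probability tends to one. Since $V^+/V$ is bounded, Lemmas \ref{lem:row} and \ref{lem:Gamma} together with (\ref{eq:first}) and (\ref{eq:foc}) give
\[
\frac{\partial_\ell F}n\le\frac{\eps s^2A\,b(\ell)^2\rho^2}{4\alpha}+C\eps^2+o(1).
\]
So $\partial_\ell\Omega/n\le-\eps^2+o(1)$, a contradiction. This proves the claim.

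At $\ell=0$ there is only one cell. Removing the perturbation changes $F$ by $O(\sqrt n)$, and then the model is a product over the coordinates. By (\ref{eq:first}),
\[
\frac Fn=\cS(s,a+\rho)+\frac{\eps s^2}2\int_0^\rho p_\eps(a+\rho-\rho',\rho')\,d\rho'+O(n^{-1/2}),
\]
where $p_\eps(a,\rho)\in[0,1]$ is the value of $\bar p_n$ in the product model. It is continuous in $(\eps,a,\rho)$, and $p_0(r-\rho,\rho)=Q(\rho)\le b_0\rho$.

The function $\cS(s,r')-s\chi r'/2$ has its unique maximum at $r'=r$, and it decreases linearly at infinity. So at a maximizer of $\Omega$ the sum $a+\rho$ tends to $r$, as $n\to\infty$ and then $\eps\to0$. The integral term is then at most $\eps s^2b_0\rho^2/4+o(\eps)$, and
\[
\limsup_{n\to\infty}n^{-1}\max\Omega\le\cS-\tfrac12s\chi r+o(\eps)=\tau-\alpha\cT+o(\eps).
\]

Finally, evaluate $\Omega$ at $\ell=\alpha$, $a=\rho=1/n$ and $\theta=0$. The function $F$ is nondecreasing in $a$ and $\rho$, and $\Prob(j=m)$ is of order $n^{-1/2}$. Therefore
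\[
\max\Omega\ge\vartheta^{-1}\log\E W_s^\vartheta-m\cT-(C+1)\eps^2\alpha n-o(n).
\]
Comparing the last two displays proves the following.

\begin{theorem}\label{thm:upper}
If $0<t<1$ and $\tau(t,\alpha)<\log2$, then, as $\eps\downarrow0$,
\[
\limsup_{n\to\infty}\frac1{(1+\eps)n}\log\E W_t^{1+\eps}\le\tau(t,\alpha)+o(\eps).
\]
\end{theorem}

\subsection{The number of dichotomies}

The two bounds now combine into the main result.

\begin{theorem}\label{thm:main}
Let $H$ be an $m\times n$ matrix with i.i.d.\ standard normal entries, where $m=\lfloor\alpha n\rfloor$ and $\alpha>0$. For every $t\in[0,1]$,
\[
\lim_{n\to\infty}\frac1n\E\log W_t=\lim_{n\to\infty}\frac1n\log\E W_t=\tau(t,\alpha).
\]
For every $\delta>0$, the inequality $|n^{-1}\log W_t-\tau(t,\alpha)|\le\delta$ holds with overwhelming probability. In particular this applies to the number $W_0$ of dichotomies, and
\[
\lim_{n\to\infty}\frac1n\log\Prob\big(\exists\,x\in\{-1,1\}^n:\ Hx>0\big)=\tau(0,\alpha)-\alpha\log2 .
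\]
\end{theorem}

\begin{proof}
First let $0<t<1$ and $\tau<\log2$. Theorems \ref{thm:lower} and \ref{thm:upper} give $n^{-1}\log\E W_t\to\tau$. By H\"older's inequality,
\[
\Prob\big(W_t\ge\tfrac12\E W_t\big)\ge\bigg(\frac{(\frac12\E W_t)^{1+\eps}}{\E W_t^{1+\eps}}\bigg)^{1/\eps}.
\]
The error in Theorem \ref{thm:upper} is $o(\eps)$ and $\eps$ is arbitrary, so this probability is $e^{-o(n)}$. By (\ref{eq:conc}), this forces $\E\log W_t\ge\log\E W_t-o(n)$. Jensen's inequality gives the opposite bound.

Next let $0<t<1$ and $\tau(t,\alpha)=\log2$. The function $\tau(t,\cdot)$ is continuous, and it is less than $\log2$ on $(0,1)$. So there are values $\alpha'<\alpha$ with $\tau(t,\alpha')$ less than, but arbitrarily close to, $\log2$. Since $W_t$ is nondecreasing in the number of rows and at most $2^n$, both limits equal $\log2$.

The case $t=1$ is trivial. For $t=0$, use $W_0\le W_t\le2^{nt}W_0$ and let $t\downarrow0$. We have $\tau(t,\alpha)\to\tau(0,\alpha)$ because $\cP(s,0)\to\alpha\log2=\cP(0,q)$ as $s\downarrow0$. The remaining statements follow from (\ref{eq:conc}) and (\ref{eq:WZ}).
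\end{proof}

\begin{corollary}\label{cor:thresholds}
Let $\alpha_c\approx0.833$ and $\alpha_p\approx1.25$ be as in Section \ref{sec:known}. Then $\tau(0,\alpha)=\alpha\log2$ if and only if $\alpha\le\alpha_c$, and $\tau(0,\alpha)=\log2$ if and only if $\alpha\ge\alpha_p$.
\end{corollary}

\begin{proof}
For $\alpha<\alpha_c$ the storage probability stays away from zero \cite{DS,Shm}, so $\tau(0,\alpha)=\alpha\log2$. For $\alpha>\alpha_p$ and uniform $x$, the result of \cite{BKMMZ} gives
\[
\E\log W_0\ge\Ent(\sign(Hx)\mid H)=n\log2-o(n),
\]
so $\tau(0,\alpha)=\log2$. The endpoints follow by continuity.

For fixed $q$, the maximizer in (\ref{eq:P}) is bounded uniformly in $s\in(0,1)$. We may therefore expand $\cP$ at $s=0$ and at $s=1$.

As $s\downarrow0$, the ratio $(\cP(s,q)-\alpha\log2)/s$ tends to the supremum of (\ref{eq:KM}) over $r$. Since (\ref{eq:KM}) is concave in $r$, this supremum is zero at $\alpha_c$ for the Krauth--M\'ezard value of $q$. For the same $q$ it is negative when $\alpha>\alpha_c$, and then $\tau(0,\alpha)<\alpha\log2$.

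As $s\uparrow1$, the lower limit of $(\log2-\cP(s,q))/(1-s)$ is at least the infimum over $r$ in (\ref{eq:Gy}). For $\alpha<\alpha_p$ this infimum is positive for some $q$, and then $\tau(0,\alpha)<\log2$.
\end{proof}

Informally, there are three regimes. Up to $\alpha_c$ the count is limited only by the number of labelings. From $\alpha_p$ on it is limited only by the number of weight vectors, and the union bound has the exact exponent. In between, both simple bounds are off by an exponential factor, and (\ref{eq:tau}) gives the true exponent.

\section{Conclusion}
\label{sec:conc}

For standard normal patterns and zero margin, we have determined the exponent of the number of dichotomies of the $\pm1$ perceptron, and of all cell moments of order between zero and one. The same formula gives the rate at which the storage probability decays above capacity. It shows that the union bound, which reappeared in the lifting argument of \cite{Sto}, is exact at the exponential scale if and only if $\alpha\ge\alpha_p$.

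Several cases are not covered. We have not treated moments of order $t<0$ or $t>1$, nonzero margins, or non-Gaussian patterns. The $0/1$ and digital perceptrons of \cite{GS,Sto} are also left open. There the norm of the weight vector becomes a further variable, and Lemmas \ref{lem:moments}(b), \ref{lem:ladder} and \ref{lem:labels}, which use the alphabet $\{-1,1\}$, would need replacements.

\end{document}
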